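# Conditional Rank-Rank Regression with Fixed Effects: How Small Can the Groups Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slope of the conditional rank-rank regression (CRRR) is an average within-group Spearman correlation. It can be estimated at the root-$n$ rate in a logistic distribution regression model with a fixed number of covariates. We determine how far this extends when the covariates include indicators for $N$ groups of size $T\le N$, with $n=NT$. Group effects, covariate distributions and copulas may vary freely across groups. The other covariates are bounded, move the log-odds by at most $\theta$, and have common slopes that satisfy an information condition and a tail condition. We find the minimax risk up to powers of $T$. Root-$n$ estimation is possible if $T\ge(1+\epsilon)\tau(\theta)\log n$ and impossible if $T\le(1-\epsilon)\tau(\theta)\log n$, for an explicit constant $\tau(\theta)$. Its formula changes at the odds ratio $e^\theta=9$. Up to this value, the threshold is set by partial identification. Beyond it, there are group sizes at which the identified set is much shorter than $n^{-1/2}$ and yet no estimator has root-$n$ worst-case risk.

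## 1. Introduction

Conditional rank-rank regression measures the association between two variables $Y$ and $W$, such as the incomes of a child and a father, after ranking each among units with the same covariates. Chernozhukov, Fernández-Val, Meier, van Vuuren and Vella (2024, henceforth CFMVV) propose it as an interpretable way to control for covariates in mobility studies. They estimate the conditional ranks by distribution regression (DR) and prove that the resulting slope is root-$n$ consistent and asymptotically normal.

Their application includes canton and year fixed effects, and their theory keeps the number of covariates fixed. Many questions about mobility and sorting call for finer groups, such as neighborhoods, schools or firms. The number of indicators then grows with the sample size. In a linear regression on marginal ranks, such effects can be differenced out. In CRRR each group effect is an unknown function that enters the definition of the ranks.

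We ask how small the groups can be before every estimator loses the root-$n$ rate. We use the logistic DR model with $N$ groups of size $T$, where $3\le T\le N$ and $n=NT$. The covariates that vary within groups are bounded and move the log-odds by at most $\theta>0$. Their slopes are common to all groups, constant in the tails, and identified by within-group variation. Group effects, covariate distributions and copulas are otherwise unrestricted. Set $q=\tanh(\theta/4)$.

We show that the minimax root mean squared error equals, up to powers of $T$,

$$
n^{-1/2}+q^{\kappa},\qquad \kappa=\max\{k\in[0,T]:\ T\,I(k/T)\le \tfrac12\log n\},
$$

where $I$ is the large deviation rate function of a fair coin. We then locate the root-$n$ threshold, including its constant, at $T=\tau(\theta)\log n$. Once $T$ exceeds the threshold by a fixed factor, the risk is $O(n^{-1/2})$ with no logarithmic loss. Thus the number of group indicators can grow to about $n/(\tau(\theta)\log n)$, and no further.

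The constant has two regimes. With groups of size $T$, the slope is identified only up to an error whose worst-case size is $q^T$, again up to powers of $T$. If $e^\theta\le9$, then $\tau(\theta)=1/(2\log(1/q))$, which is where this error reaches $n^{-1/2}$. If $e^\theta>9$, the threshold is strictly larger, because removing all the removable bias costs too much variance.

The least favorable designs contain groups in which one covariate value is rare. The logarithmic order does not depend on this feature. It remains necessary for a single binary covariate whose unknown share lies between 49% and 51% in every group.

To our knowledge, these are the first minimax results for conditional rank correlations with fixed effects. The CRRR slope coincides with the covariate-adjusted Spearman correlation of Liu et al. (2018), which Tu, Li and Shepherd (2024) adapt to clustered data. Wang, Feng and Wang (2026) estimate it with deep transformation models. Escanciano and Gazzei (2026) derive locally robust moments and obtain root-$n$ inference under remainder conditions on the first steps. Analytical bias corrections for DR with fixed effects, as in Chernozhukov, Fernández-Val and Weidner (2024), are designed for groups whose size is polynomial in $n$.

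The closest antecedents concern average effects in binary panels. Chernozhukov et al. (2013) obtain exponentially shrinking bounds for discrete regressors. Davezies, D'Haultfœuille and Laage (2021) characterize the identified set of the average marginal effect in the fixed effects logit model, and their bound on its length decays exponentially when $e^\theta<5$. Like them, and like Dhaene and Weidner (2023), we replace a function that has no unbiased estimator by a nearby function that has one. Our analysis covers every $\theta$, controls the variance, and gives a matching lower bound. It also handles continuous outcomes and a product of two ranks with unknown dependence.

Several tools are borrowed. The approximating functions are Chebyshev–Markov rational fractions (Borwein and Erdélyi, 1995). Polyanskiy, Suresh and Wu (2017) and Vinayak et al. (2019) study related tradeoffs between approximation error and coefficient size, and the former find a phase transition in population recovery. The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Zeng et al. (2024) apply that method to discrete covariates with many values.

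**Outline.** Section 2 explains the problem in an example. Section 3 states the model, and Section 4 constructs the estimator. Section 5 gives the minimax theory, and Section 6 concludes. Proofs are in the Appendix.

## 2. Small Groups: A Conceptual Example

Let $Y$ and $W$ be the incomes of child and father, and let the groups be neighborhoods. Suppose first that there are no other covariates. Without tail extrapolation, DR returns the empirical distribution in each neighborhood. The correlation-based estimator of CFMVV is then the average of $N$ sample Spearman coefficients.

In a neighborhood with Spearman correlation $\rho$ and Kendall correlation $\rho^K$, the sample coefficient has bias $3(\rho^K-\rho)/(T+1)$ (Hoeffding, 1948). The plug-in estimator therefore generally needs $T$ of order $\sqrt n$. This defect is easy to repair. For three neighbors,

$$
12\cdot 1(Y_2\le Y_1)\,1(W_3\le W_1)-3
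$$

is unbiased for $\rho$, so $T=3$ suffices for root-$n$ estimation.

Now add an indicator for an immigrant father, which shifts the log-odds of $\{Y\le y\}$ by a known amount $\theta$. Consider an immigrant family whose sampled neighbors are all natives. If the child has rank $u$ in the neighborhood's native distribution, the child's conditional rank is

$$
\phi(u)=\frac{e^\theta u}{1+(e^\theta-1)u}. \tag{2.1}
$$

The number of neighbors with lower income is binomial with parameters $T-1$ and $u$. Every function of this count has an expectation that is a polynomial in $u$, whereas $\phi$ has a pole. A polynomial of degree $k$ approximates $\phi$ with error of order $q^k$. The unbiased estimator of the last Chebyshev term, with $k=T-1$, can be as large as about $(2q)^T$. This is harmless if $q<1/2$, that is, if $e^\theta<9$.

This reasoning is only a heuristic. An estimator could also use the income levels, or borrow information from neighborhoods with several immigrant families. Section 5 proves that neither changes the threshold in the worst case. Table 1 reports the resulting asymptotic constants.

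**Table 1.** Critical group size, divided by $\log n$.

| Odds ratio $e^\theta$ | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| Identification up to $n^{-1/2}$ | 0.28 | 0.46 | 0.72 | 1.23 | 2.49 |
| Root-$n$ estimation, $\tau(\theta)$ | 0.28 | 0.46 | 0.72 | 1.70 | 6.38 |

## 3. CRRR with Group Effects

### 3.1. Model

We observe independent vectors $Z_{gt}=(Y_{gt},W_{gt},X_{gt})$ for $g=1,\dots,N$ and $t=1,\dots,T$. The observations in group $g$ have a common law $P_g$. Throughout, $3\le T\le N$ and $n=NT$.

Fix $\theta>0$ and a compact set $\mathcal X\subset\mathbb R^{d_x}$, $d_x\ge1$, that is not contained in an affine hyperplane. The set

$$
\mathcal B=\{b:\ (x-\tilde x)'b\le\theta\ \text{ for all }x,\tilde x\in\mathcal X\}
$$

is compact and convex. Let $\Lambda$ be the logistic distribution function.

**Assumption 3.1** (DR with Group Effects). For $R\in\{Y,W\}$:

(a) Under $P_g$ we have $X\in\mathcal X$, and $R$ has the continuous conditional distribution function

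$$
F_{R,g}(r\mid x)=\Lambda(\alpha_{R,g}(r)+x'\beta_R(r)),
$$

where $\alpha_{R,g}:\mathbb R\to\mathbb R$ and $\beta_R:\mathbb R\to\mathcal B$ are measurable.

(b) $\beta_R(r)=\beta_R(1)$ for $r>1$, and $\beta_R(r)=\beta_R(-1)$ for $r<-1$.

(c) For $r\in[-1,1]$, the smallest eigenvalue of

$$
J_R(r)=\frac1N\sum_{g=1}^N \mathrm E\big[1(R_{g1}\le r<R_{g2})(X_{g1}-X_{g2})(X_{g1}-X_{g2})'\big]
$$

is at least $\lambda$.

Parts (b) and (c) are counterparts of the tail and eigenvalue conditions in Assumption 6.1 of CFMVV. We use them only to estimate the slopes. The interval $[-1,1]$ is a normalization.

To make sure that the model is not empty, we fix $d_x+1$ affinely independent points of $\mathcal X$. Let $\Sigma$ be the covariance matrix of the uniform distribution on them. We assume that $0<\lambda\le\Lambda(-1-\theta)^2\lambda_{\min}(\Sigma)$.

The letter $C$ denotes positive constants that depend only on $(\mathcal X,\theta,\lambda)$. Constants $C_\epsilon$ may also depend on $\epsilon$.

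### 3.2. Parameter and Risk

The conditional ranks in group $g$ are $U=F_{Y,g}(Y\mid X)$ and $V=F_{W,g}(W\mid X)$. The parameter is

$$
\rho_C=\frac1N\sum_{g=1}^N\rho(P_g),\qquad \rho(P)=12\,\mathrm E_P[UV]-3 .
$$

This is the CRRR slope when the covariates are $X$ and the group indicators. Its minimax risk is

$$
\mathsf M_{N,T}=\inf_{\hat\rho}\ \sup\ \big(\mathrm E(\hat\rho-\rho_C)^2\big)^{1/2}.
$$

The supremum is over all $(P_1,\dots,P_N)$ that satisfy Assumption 3.1. The infimum is over all estimators, including randomized ones.

To discuss identification, call a probability distribution $\mu$ over group laws a *population*. It generates a group sample by drawing $P\sim\mu$ and then $T$ observations from $P$. Two populations are *$T$-equivalent* if they generate the same distribution of the group sample and all their laws satisfy Assumption 3.1(a) with the same slope functions. The worst-case width of the identified set is

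$$
\mathsf W_T=\sup\Big\{\Big|\int\rho\,\mathrm d\mu-\int\rho\,\mathrm d\tilde\mu\Big|:\ \mu\text{ and }\tilde\mu\text{ are $T$-equivalent}\Big\}.
$$

### 3.3. Exponents

Put $q=\tanh(\theta/4)$ and $s=\log(1/q)$. For $\xi\in[0,1]$, let

$$
I(\xi)=\tfrac{1+\xi}2\log(1+\xi)+\tfrac{1-\xi}2\log(1-\xi)=\sup_{a\ge0}\{a\xi-\log\cosh a\}=\sum_{l\ge1}\frac{\xi^{2l}}{2l(2l-1)} .
$$

The series shows that $I(\xi)/\xi$ and $I(\xi)/\xi^2$ are strictly increasing. Define

$$
\kappa=\max\{k\in[0,T]:\ T I(k/T)\le\tfrac12\log n\},
$$

$$
\xi_\theta=\max\{\xi\in(0,1]:\ I(\xi)\le s\xi\},\qquad \tau(\theta)=\frac1{2s\xi_\theta}.
$$

Since $I(1)=\log2$, we have $\xi_\theta=1$ if and only if $q\le1/2$, that is, $e^\theta\le9$.

## 4. Estimator of CRRR for Small Groups

### 4.1. Rank Scores

Consider a unit with outcome $y$, covariates $x$ and conditional rank $z/(1+z)$. Another unit $t$ in the same group has an outcome below $y$ with probability $e^{c_t}z/(1+e^{c_t}z)$, where $c_t=(X_t-x)'\beta_Y(y)\in[-\theta,\theta]$. We want to recover $z/(1+z)$ from $m$ such comparisons.

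Given $c\in[-\theta,\theta]^m$ and $A\subseteq\{1,\dots,m\}$, define

$$
Q_A(z)=\prod_{t\in A}(1+e^{c_t}z),\qquad
\Psi_A(z)=\frac12\sum_{\pm}\prod_{t\in A}\big(1\pm \mathrm i e^{c_t/2}\sqrt z\big)^2 .
$$

Odd powers of $\sqrt z$ cancel, so $\Psi_A$ is a real polynomial of degree at most $|A|$. Also $\Psi_A(-1)>0$. Set

$$
u_A(z)=\frac z{1+z}\Big(1-\zeta_A\frac{\Psi_A(z)}{Q_A(z)}\Big),\qquad \zeta_A=\frac{Q_A(-1)}{\Psi_A(-1)} .
$$

The polynomial $Q_A-\zeta_A\Psi_A$ vanishes at $-1$. Hence $u_AQ_A$ is a polynomial of degree at most $|A|$.

Let $\bar u_j$ be the average of $u_A$ over sets of size $j$, and let $Q=Q_{\{1,\dots,m\}}$. For $1\le j\le m$, the function $H_j=(\bar u_j-\bar u_{j-1})Q$ is a polynomial of degree at most $m$. The *rank score* is the ratio of coefficients

$$
a_{j,m}(l;c)=\frac{[z^l]H_j}{[z^l]Q},\qquad l=0,\dots,m .
$$

**Lemma 4.1** (Properties of the Rank Scores). *Let $c\in[-\theta,\theta]^m$ and $1\le j\le m$.*

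1. *We have $u_\emptyset=0$, and $|u_A(z)-z/(1+z)|\le2q^{|A|}$ for all $z>0$.*
2. *If $B_1,\dots,B_m$ are independent Bernoulli variables with means $e^{c_t}z/(1+e^{c_t}z)$, then $\mathrm E\,a_{j,m}(\sum_tB_t;c)=\bar u_j(z)-\bar u_{j-1}(z)$.*
3. *For every $l$, $|a_{j,m}(l;c)|\le Cm^3q^j\exp\{mI(j/m)\}$.*

Part (3) holds for arbitrary unequal offsets $c_t$. It is the source of the sharp constant in the upper bound.

### 4.2. Estimation

**Algorithm 1** (Rank Score Estimator). Choose $\xi\in(0,1]$. Put $K=\lfloor\xi(T-3)\rfloor$ and $m_j=\lceil j/\xi\rceil$.

1. Assign the groups to two folds by independent fair coins.

2. For each fold $f$, each $R\in\{Y,W\}$ and each $r\in[-1,1]$, let $\hat\beta^f_R(r)$ be the least-norm maximizer over $\mathcal B$ of the pairwise conditional logit criterion (Chamberlain, 1980),
$$
\ell(b)=\frac1{NT(T-1)}\sum_{g\in f}\sum_{t\ne i}1(R_{gt}\le r<R_{gi})\log\Lambda((X_{gt}-X_{gi})'b).
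$$
Extend $\hat\beta_R^f$ as a constant on each side of $[-1,1]$.

3. For group $g$, let $\hat\beta_R$ be the estimate from the other fold. For a unit $t$ and a set $\mathcal S$ of $m_j$ other units in the group, compute
$$
\hat a^R_j(t,\mathcal S)=a_{j,m_j}\Big(\sum_{i\in\mathcal S}1(R_{gi}\le R_{gt});\ \big((X_{gi}-X_{gt})'\hat\beta_R(R_{gt})\big)_{i\in\mathcal S}\Big).
$$

4. For $j,k\ge1$ with $j+k\le K$, let $S_{g,jk}$ be the average of $\hat a^Y_j(t,\mathcal S)\,\hat a^W_k(t,\mathcal S')$ over all disjoint $\{t\},\mathcal S,\mathcal S'$ with $|\mathcal S|=m_j$ and $|\mathcal S'|=m_k$. Report
$$
\hat\rho_\xi=\frac{12}N\sum_{g=1}^N\ \sum_{j+k\le K}S_{g,jk}-3 .
$$

Step (4) is feasible because $1+m_j+m_k\le3+K/\xi\le T$. Empty sums are zero.

**Comment 4.1** (Sharing the Group between Two Ranks). Disjoint comparison sets keep the unknown copula of the other units out of the expectation. Splitting each group once into halves would also do this, but it would give a bias bound of order $q^{K/2}$. The algorithm lets the split change with $(j,k)$, which retains the order $q^K$ up to a factor $K+1$.

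## 5. Minimax Theory

We proceed in two steps. We first bound the risk of Algorithm 1. We then construct two populations with different values of the parameter and nearly the same distribution of the data. The function $I$ appears in both steps, and this makes the bounds match.

**Lemma 5.1** (Risk of the Estimator). *Under Assumption 3.1, for every $\xi\in(0,1]$ and with $\gamma=q\exp\{I(\xi)/\xi\}$,*

$$
\big(\mathrm E(\hat\rho_\xi-\rho_C)^2\big)^{1/2}\le C(K+1)q^K+\frac C{\sqrt n}\sum_{j+k\le K}(m_jm_k)^4\gamma^{j+k}.
$$

For the second step, fix $b\in\mathcal B$ and $x_0,x_1\in\mathcal X$ with $(x_1-x_0)'b=\theta$. Any boundary point $b$ of $\mathcal B$ admits such a pair. For a nondegenerate closed interval $\Pi\subseteq[0,1]$, let $\mathcal E_T(\Pi)$ be the distance in $C(\Pi)$ from the function $p\mapsto p$ to the span of $p^2,\dots,p^T$.

**Lemma 5.2** (Least Favorable Populations). *For every such $\Pi$ and every integer $1\le k\le T$, there are populations $\mu_+$ and $\mu_-$ with the following properties.*

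1. *Each of their laws satisfies Assumption 3.1(a) with $\beta_Y\equiv b$, $\beta_W\equiv0$ and $\alpha_W(w)=w$. It has $X\in\{x_0,x_1\}$, $P(X=x_1)\in\Pi$ and $|\rho(P)|\le1/T$.*
2. *We have $\int\rho\,\mathrm d\mu_\pm=\pm\Delta$, where $|\Delta|\ge C^{-1}\mathcal E_T(\Pi)\,T^{-3}q^k$.*
3. *The densities $f_\pm$ of the group sample satisfy $|f_+-f_-|\le\frac14e^{-TI(k/T)}(f_++f_-)$. If $k=T$, then $f_+=f_-$.*

We can now state the main results. All of them refer to the model of Section 3.

**Theorem 5.1** (Minimax Risk). *For $3\le T\le N$,*

$$
C^{-1}\big(n^{-1/2}+T^{-5}q^\kappa\big)\ \le\ \mathsf M_{N,T}\ \le\ CT^{10}\big(n^{-1/2}+q^\kappa\big).
$$

When $T=O(\log n)$, the two bounds differ by at most a power of $\log n$. The next theorem removes the extra factor above the threshold.

**Theorem 5.2** (Sharp Root-$n$ Threshold). *Let $\epsilon\in(0,1)$ and $3\le T\le N$.*

1. *If $T\ge(1+\epsilon)\tau(\theta)\log n$, then $\mathsf M_{N,T}\le C_\epsilon n^{-1/2}$. Algorithm 1 attains this bound with $\xi=\xi_\theta/(1+\epsilon/2)$.*
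2. *If $T\le(1-\epsilon)\tau(\theta)\log n$, then $\mathsf M_{N,T}\ge C_\epsilon^{-1}n^{-1/2+\epsilon/5}$.*

**Theorem 5.3** (Identification and Balanced Designs). *Let $3\le T\le N$.*

1. *We have $C^{-1}T^{-5}q^T\le\mathsf W_T\le CTq^T$.*
2. *Let $\mathcal X=\{0,1\}$ and $\delta\in(0,1/2)$. Restrict every group law to satisfy $|P(X=1)-1/2|\le\delta$. In the restricted model, both the worst-case width and the minimax risk are at least $C^{-1}T^{-5}(\delta q)^T$.*

By part (2), no fixed group size permits uniformly consistent estimation, even in nearly balanced designs. A uniform root-$n$ rate still requires $T$ to be at least of order $\log n$.

**Comment 5.1** (The Odds Ratio Nine). Let $T/\log n\to t_0\in(0,\infty)$. By Theorem 5.3, $\mathsf W_T$ is polynomially smaller than $n^{-1/2}$ whenever $t_0>1/(2s)$. If $e^\theta\le9$, this is also the threshold in Theorem 5.2. If $e^\theta>9$, the range $1/(2s)<t_0<\tau(\theta)$ is not empty, and in that range the minimax risk is polynomially larger than $n^{-1/2}$. The gap widens with $\theta$. As $\theta\to\infty$, we have $1/(2s)\sim e^{\theta/2}/4$ and $\tau(\theta)\sim e^\theta/16$.

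**Comment 5.2** (Scope of the Lower Bounds). The constructions use known constant slopes and a known conditional distribution of $W$. The lower bounds therefore hold even with this information. In the constructions, the conditional and marginal ranks of $W$ also coincide. After exchanging the names of $Y$ and $W$, the same lower bounds apply to the variant CRRR′ of CFMVV, which regresses a marginal rank on a conditional rank.

## 6. Conclusion

In the logistic DR model with group effects, the root-$n$ rate for the CRRR slope can be retained down to groups of size about $\tau(\theta)\log n$, and no estimator retains it uniformly below that size. The difficulty comes from combining group effects with covariates that vary within groups. Without such covariates, three units per group are enough.

Our results concern rates. The estimator uses the bound $\theta$, and we have not studied its limit distribution or its numerical performance. The exact powers of $T$ in Theorem 5.1, the sharp constant for balanced designs, and the threshold for other link functions remain open.

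## Appendix A. Proof of Lemma 4.1

**Parts (1) and (2).** For $A=\emptyset$ we have $Q_A=\Psi_A=\zeta_A=1$, so $u_\emptyset=0$. For $z>0$, the identity $|1\pm \mathrm i e^{c_t/2}\sqrt z|^2=1+e^{c_t}z$ gives $|\Psi_A(z)|\le Q_A(z)$. Moreover, $\Psi_A(-1)\ge\frac12\prod_{t\in A}(1+e^{c_t/2})^2$, so

$$
|\zeta_A|\le2\prod_{t\in A}\frac{|1-e^{c_t}|}{(1+e^{c_t/2})^2}=2\prod_{t\in A}\tanh(|c_t|/4)\le2q^{|A|}. \tag{A.1}
$$

This proves (1). Write $Q(z)=\sum_le_lz^l$. The event $\sum_tB_t=l$ has probability $e_lz^l/Q(z)$. The expectation in (2) is therefore $H_j(z)/Q(z)$, as claimed.

**Part (3).** For $0\le j\le m$, define

$$
D_j(z)=\binom mj^{-1}\sum_{|A|=j}\zeta_A\Psi_A(z)Q_{A^c}(z).
$$

Then $(1+z)H_j=z(D_{j-1}-D_j)$ for $j\ge1$.

*Step 1 (Bound in the complex plane).* Fix $z\in\mathbb C$ and one of its square roots. Put $\varphi_t^\pm=|1\pm \mathrm i e^{c_t/2}\sqrt z|$. Then

$$
\varphi_t^+\varphi_t^-=|1+e^{c_t}z|,\qquad (\varphi_t^+)^2+(\varphi_t^-)^2=2(1+e^{c_t}|z|).
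$$

For $p>0$, the quadratic form $(x,y)\mapsto px^2+xy$ has largest eigenvalue $(p+\sqrt{1+p^2})/2$. Hence, for either sign,

$$
\sum_{|A|=j}\prod_{t\in A}(\varphi_t^\pm)^2\prod_{t\notin A}\varphi_t^+\varphi_t^-
\le p^{-j}\prod_{t=1}^m\big(p(\varphi_t^\pm)^2+\varphi_t^+\varphi_t^-\big)
\le p^{-j}\big(p+\sqrt{1+p^2}\big)^mQ(|z|).
$$

For $v=j/m\in(0,1)$, take $p=v/\sqrt{1-v^2}$, so that $p+\sqrt{1+p^2}=\sqrt{(1+v)/(1-v)}$. Since $j$ is a mode of the binomial distribution with parameters $(m,v)$, we have $\binom mj^{-1}\le(m+1)v^j(1-v)^{m-j}$. Direct calculation gives

$$
v^j(1-v)^{m-j}p^{-j}\big(p+\sqrt{1+p^2}\big)^m=e^{mI(v)}.
$$

Together with (A.1), this yields

$$
|D_j(z)|\le2(m+1)q^je^{mI(j/m)}Q(|z|).
$$

The same bound holds for $j=0$ and $j=m$, by letting $p\to0$ and $p\to\infty$ respectively. Since $I$ is increasing, for $j\ge1$ we obtain

$$
|D_{j-1}(z)-D_j(z)|\le\Gamma Q(|z|),\qquad \Gamma=4(m+1)q^{j-1}e^{mI(j/m)}.
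$$

*Step 2 (Division by $1+z$).* If $|1+z|\ge1/(2m)$, then $|z/(1+z)|\le3m$, so $|H_j(z)|\le3m\Gamma Q(|z|)$. If $|1+z|<1/(2m)$, the maximum principle gives

$$
|H_j(z)|\le3m\Gamma\,Q\Big(1+\frac1{2m}\Big)\le3m\Gamma\Big(\frac{2m+1}{2m-1}\Big)^mQ(|z|)\le9m\Gamma Q(|z|).
$$

Thus $|H_j(z)|\le9m\Gamma Q(|z|)$ on all of $\mathbb C$.

*Step 3 (Coefficients).* Cauchy's estimate gives $|[z^l]H_j|\le9m\Gamma Q(\varrho)\varrho^{-l}$ for every $\varrho>0$. The polynomial $Q$ has only negative roots, so its coefficients are positive and log-concave by Newton's inequalities. For each $l$ we can therefore choose $\varrho$ so that $e_l\varrho^l$ is a largest term of $Q(\varrho)$. Then $Q(\varrho)\le(m+1)e_l\varrho^l$, and $|a_{j,m}(l;c)|\le9m(m+1)\Gamma$. ∎

## Appendix B. Proofs of Section 5

### B.1. Proof of Lemma 5.1

We use the following bound of Hoeffding (1948). A U-statistic of order $l$, computed from $T$ i.i.d. observations with a kernel bounded by $M$, has variance at most $lM^2/T$.

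*Step 1 (Slopes).* We show that, for each fold $f$,

$$
\sup_{r\in\mathbb R}\mathrm E\|\hat\beta_R^f(r)-\beta_R(r)\|^2\le C/n. \tag{B.1}
$$

By Assumption 3.1(b), it suffices to take $r\in[-1,1]$. Write $\beta=\beta_R(r)$ and $p_t=F_{R,g}(r\mid X_{gt})$. Given the covariates, the $(t,i)$ summand of $\nabla\ell(\beta)$ has expectation

$$
\frac{p_t(1-p_i)\,p_i(1-p_t)}{p_t(1-p_i)+p_i(1-p_t)}\,(X_{gt}-X_{gi}).
$$

This cancels with the $(i,t)$ summand. Given the coins, $N\nabla\ell(\beta)$ is therefore a sum of at most $N$ independent, centered, bounded U-statistics of order two. Hence $\mathrm E\|\nabla\ell(\beta)\|^2\le C/n$.

Let $\hat J$ be the expression for $\ell$ with each logarithm replaced by $(X_{gt}-X_{gi})(X_{gt}-X_{gi})'$. On $\mathcal B$ we have $-\nabla^2\ell\succeq\Lambda'(\theta)\hat J$. Unconditionally, $\hat J$ is an average of $N$ independent bounded matrices, and its mean is $J_R(r)/2$. Apply Hoeffding's exponential inequality to each entry. Since $n\le N^2$,

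$$
\mathrm P(\lambda_{\min}(\hat J)<\lambda/4)\le Ce^{-N/C}\le C/n .
$$

Outside this event, $\hat\beta=\hat\beta^f_R(r)$ satisfies

$$
0\le\ell(\hat\beta)-\ell(\beta)\le\|\nabla\ell(\beta)\|\,\|\hat\beta-\beta\|-\tfrac18\lambda\Lambda'(\theta)\|\hat\beta-\beta\|^2 .
$$

Since $\mathcal B$ is bounded, (B.1) follows.

In Steps 2–4 we consider the groups of one fold. We condition on the coins and on the data of the other fold, so that $\hat\beta_Y$ and $\hat\beta_W$ are fixed.

*Step 2 (Variance).* Since $j/m_j\le\xi$, we have $m_jI(j/m_j)\le jI(\xi)/\xi$. Lemma 4.1(3) then gives

$$
|a_{j,m_j}|\le M_j:=Cm_j^3\gamma^j.
$$

Each $S_{g,jk}$ is a U-statistic of order $1+m_j+m_k$ with kernel bounded by $M_jM_k$. The groups are independent. The conditional standard deviation of $N^{-1}\sum_gS_{g,jk}$, summed over the fold, is therefore at most

$$
n^{-1/2}(1+m_j+m_k)^{1/2}M_jM_k. \tag{B.2}
$$

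*Step 3 (Truncation).* Fix a group and condition also on one of its units $Z=(Y,W,X)$. Put $z=U/(1-U)$. For independent draws $X_1,X_2,\dots$ from the group's covariate distribution, the offsets $\hat c_i=(X_i-X)'\hat\beta_Y(Y)$ are i.i.d. and lie in $[-\theta,\theta]$.

Let $U_j$ be the conditional expectation of $u_{\{1,\dots,j\}}(z)$ computed with these offsets, and put $\delta_j^Y=U_j-U_{j-1}$. By Lemma 4.1(1), $U_0=0$ and $|U_j-U|\le2q^j$. Thus $\sum_{j\ge1}\delta^Y_j=U$ and $|\delta_j^Y|\le4q^{j-1}$. Define $\delta_k^W$ in the same way. Then

$$
\Big|UV-\sum_{j+k\le K}\delta^Y_j\delta^W_k\Big|\le16\sum_{l>K}(l-1)q^{l-2}\le C(K+1)q^K. \tag{B.3}
$$

*Step 4 (Effect of the estimated slopes).* Let $d_j^R$ be the expectation of $\hat a^R_j(t,\mathcal S)$ given $Z_{gt}=Z$. The two comparison sets are disjoint, so the mean of $S_{g,jk}$ is $\int d_j^Yd_k^W\,\mathrm dP_g$.

Given $Z$ and the other units' covariates, the comparisons $1(Y_i\le Y)$ are independent with means $\Lambda(\log z+c_i)$, where $c_i=(X_i-X)'\beta_Y(Y)$. If their means were $\Lambda(\log z+\hat c_i)$, then Lemma 4.1(2) and exchangeability would give $d_j^Y=\delta_j^Y$. In particular, $|\delta_j^Y|\le M_j$.

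The two product Bernoulli laws are at total variation distance at most $\sum_i|\hat c_i-c_i|/4$. Hence

$$
|d_j^Y-\delta_j^Y|\le Cm_jM_j\|\hat\beta_Y(Y)-\beta_Y(Y)\|.
$$

The same holds for $W$, and consequently

$$
|d_j^Yd_k^W-\delta_j^Y\delta_k^W|\le C(m_j+m_k)M_jM_k\sum_{R\in\{Y,W\}}\|\hat\beta_R(R)-\beta_R(R)\|. \tag{B.4}
$$

*Step 5 (Conclusion).* Integrate (B.4) against $P_g$ and remove the conditioning. By Minkowski's inequality and (B.1), the result has $L^2$ norm at most $Cn^{-1/2}(m_j+m_k)M_jM_k$. Average over groups, add (B.2), and sum over $(j,k)$ and the two folds. Adding (B.3) and using $m_j+m_k\le2m_jm_k$ proves the lemma. ∎

### B.2. Proof of Lemma 5.2

*Step 1 (Group composition).* Write $\mathcal E=\mathcal E_T(\Pi)>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\Pi$, of total variation one, such that

$$
\int p\,\mathrm d\nu=\mathcal E,\qquad \int p^l\,\mathrm d\nu=0\quad(2\le l\le T). \tag{B.5}
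$$

Write $\mathrm d\nu=\chi\,\mathrm d|\nu|$, where $\chi(p)\in\{-1,1\}$.

*Step 2 (Group laws).* Let $\eta=1/(8T)$. For $y\in(0,1)$ and $\omega\in[0,2\pi]$, define

$$
h(y)=(1-\eta)\big(\min\{y,1-y\}-\eta\big)_+,\qquad G_\omega(y)=y+h(y)\cos\omega,
$$

$$
\psi=1_{[1/2-\eta,\,1/2]}-1_{(0,\eta]} .
$$

The function $G_\omega$ is a continuous distribution function on $(0,1)$, with $G'_\omega\ge\eta$ almost everywhere. The map $\phi$ in (2.1) has $\phi'\ge e^{-\theta}$, so $(\phi\circ G_\omega)'\ge e^{-\theta}\eta$.

For $\sigma=\pm1$, define $P^\sigma_{p,\omega}$ as follows. Let $X=x_1$ with probability $p$, and $X=x_0$ otherwise. Given $X$, the pair $(\Lambda(Y),\Lambda(W))$ has the following density at $(y,v)\in(0,1)^2$:

$$
\begin{cases}
G_\omega'(y), & X=x_0,\\[2pt]
(\phi\circ G_\omega)'(y)+\sigma\chi(p)\,e^{-\theta}\eta^2\cos(k\omega)\,\psi(y)(2v-1), & X=x_1 .
\end{cases}
$$

Both expressions are positive. The perturbation leaves both margins unchanged, because $\psi$ and $2v-1$ integrate to zero. Since $\Lambda^{-1}\circ\phi=\Lambda^{-1}+\theta$, Assumption 3.1(a) holds with

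$$
\alpha_Y(r)=\Lambda^{-1}(G_\omega(\Lambda(r)))-x_0'b,\qquad\beta_Y\equiv b,\qquad\alpha_W(r)=r,\qquad\beta_W\equiv0 .
$$

Using $\int_0^1v(2v-1)\,\mathrm dv=1/6$, we find

$$
\rho(P^\sigma_{p,\omega})=2\sigma\,p\chi(p)\,e^{-\theta}\eta^2\cos(k\omega)\int_0^1\psi(y)\,\phi(G_\omega(y))\,\mathrm dy. \tag{B.6}
$$

Its absolute value is at most $1/T$. Let $\mu_\sigma$ be the distribution of $P^\sigma_{p,\omega}$ when $p\sim|\nu|$ and $\omega$ is independent and uniform. This proves (1). Below, $\mathrm E_\omega$ denotes the average over $\omega$.

*Step 3 (Separation).* By (B.5) and (B.6), $\int\rho\,\mathrm d\mu_\sigma=\sigma\Delta$, where

$$
\Delta=2\mathcal E e^{-\theta}\eta^2\int_{1/2-\eta}^{1/2}\mathrm E_\omega\big[\cos(k\omega)\phi(G_\omega(y))\big]\,\mathrm dy .
$$

The interval $(0,\eta]$ contributes nothing, since $h$ vanishes there and $k\ge1$.

Put $u_*=1/(e^\theta-1)$. Then

$$
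\phi(u)=1+u_*-\frac{u_*(1+u_*)}{u+u_*},\qquad 1+2u_*=\coth(\theta/2)=\cosh s .
$$

For $y\in[1/2-\eta,1/2]$, we have $(1-5\eta)/2\le h(y)\le y$. Therefore

$$
\cosh s\le\frac{y+u_*}{h(y)}\le\frac{\cosh s}{1-5\eta}.
$$

The middle term can thus be written as $\cosh s_y$, with $s\le s_y\le s+C\eta$. The Fourier expansion of the Poisson kernel gives

$$
\mathrm E_\omega\Big[\frac{\cos k\omega}{\cosh s_y+\cos\omega}\Big]=\frac{(-1)^ke^{-ks_y}}{\sinh s_y}.
$$

It follows that

$$
\mathrm E_\omega\big[\cos(k\omega)\phi(G_\omega(y))\big]=(-1)^{k+1}\frac{u_*(1+u_*)}{h(y)\sinh s_y}\,e^{-ks_y}.
$$

The sign does not depend on $y$. Since $k\eta\le1/8$, the absolute value is at least $q^k/C$. Hence $|\Delta|\ge\mathcal E\eta^3q^k/C$, which proves (2).

*Step 4 (Groups that carry no information).* We use the coordinates $(y,v)$ for every unit. Consider a group sample in which exactly $l$ units have $X=x_1$. Because $(\sigma\chi(p))^2=1$, its density given $(p,\omega)$ has the form

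$$
p^l(1-p)^{T-l}\big[A(\omega)+\sigma\chi(p)B(\omega)\big],
$$

where $A$ and $B$ depend on the sample but not on $p$ or $\sigma$. Thus

$$
f_+-f_-=2\,\mathrm E_\omega[B]\int p^l(1-p)^{T-l}\,\mathrm d\nu,\qquad
f_++f_-=2\,\mathrm E_\omega[A]\int p^l(1-p)^{T-l}\,\mathrm d|\nu| .
$$

If $l=0$, then $B=0$. If $l\ge2$, the first integral vanishes by (B.5). In both cases $f_+=f_-$.

*Step 5 (Groups with one unit at $x_1$).* Let $l=1$, and label that unit $1$. Put

$$
L(\omega)=\prod_{t=2}^T\big(1+h'(y_t)\cos\omega\big).
$$

Then $A\ge e^{-\theta}\eta L$ and $B=e^{-\theta}\eta^2\psi(y_1)(2v_1-1)\cos(k\omega)L$. Hence

$$
|f_+-f_-|\le\eta\,\frac{|\mathrm E_\omega[\cos(k\omega)L]|}{\mathrm E_\omega[L]}\,(f_++f_-). \tag{B.7}
$$

The function $L$ is a positive trigonometric polynomial of degree at most $T-1$. The right side of (B.7) therefore vanishes when $k=T$. Each Fourier coefficient of $L$ is bounded in modulus by $\mathrm E_\omega[L]$, so $\max L\le2T\,\mathrm E_\omega[L]$, where the maximum is over real $\omega$.

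For $a\ge0$, we have $|1\pm\cos(\omega+\mathrm ia)|=\cosh a\pm\cos\omega$. Taking convex combinations gives, for $|w|\le1$,

$$
|1+w\cos(\omega+\mathrm ia)|\le\cosh a\,\Big(1+w\,\frac{\cos\omega}{\cosh a}\Big).
$$

Apply this to each factor of $L$. Since $\cos\omega/\cosh a$ is the cosine of a real angle, $|L(\omega+\mathrm ia)|\le(\cosh a)^T\max L$. Shifting the contour of integration gives

$$
|\mathrm E_\omega[e^{\mathrm ik\omega}L(\omega)]|=e^{-ka}\,|\mathrm E_\omega[e^{\mathrm ik\omega}L(\omega+\mathrm ia)]|\le2Te^{-ka}(\cosh a)^T\,\mathrm E_\omega[L].
$$

The infimum of $e^{-ka}(\cosh a)^T$ over $a\ge0$ is $e^{-TI(k/T)}$. Since $2T\eta=1/4$, part (3) follows from (B.7). ∎

### B.3. Proof of Theorem 5.1

*Step 1 (Upper bound).* Apply Lemma 5.1 with $\xi=\kappa/T$. Then $\kappa-4\le K\le\kappa$, so the first term is at most $CTq^\kappa$. By the definition of $\kappa$,

$$
\gamma^\kappa=q^\kappa e^{TI(\kappa/T)}\le q^\kappa\sqrt n .
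$$

The sum in Lemma 5.1 has at most $T^2$ terms. Each is bounded by $T^8\max\{1,\gamma^\kappa\}$. This proves the upper bound.

*Step 2 (Parametric lower bound).* Call a group *regular* if $X$ is uniform on the $d_x+1$ points fixed in Section 3.1 and

$$
F_Y(r\mid x)=\Lambda(r+(x-x_0)'b),\qquad F_W(r\mid x)=\Lambda(r).
$$

If at least half of the groups are regular, then $J_R(r)\succeq\Lambda(-1-\theta)^2\Sigma$ on $[-1,1]$. Assumption 3.1(c) then holds regardless of the other groups.

Make all groups regular, and compare the conditional copula densities $1$ and $1+n^{-1/2}(2u-1)(2v-1)$. They give $\rho_C=0$ and $\rho_C=n^{-1/2}/3$. The $\chi^2$ divergence between the two samples is at most $e^{1/9}-1$, so their total variation distance is less than $1/4$. Le Cam's two-point inequality gives

$$
\mathsf M_{N,T}\ge C^{-1}n^{-1/2}. \tag{B.8}
$$

*Step 3 (From populations to risk).* Take $\mu_\pm$ from Lemma 5.2, and suppose that

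$$
k=T\qquad\text{or}\qquad TI(k/T)\ge\tfrac12\log n. \tag{B.9}
$$

Draw the laws of $N_1=\lfloor N/2\rfloor\ge N/3$ groups independently from $\mu_\sigma$. Let the other groups be regular, with $Y$ and $W$ independent given $X$. Every realization satisfies Assumption 3.1. Under this prior, $\rho_C$ has mean $\sigma\Delta N_1/N$ and variance at most $1/(NT^2)\le1/n$.

By Lemma 5.2(3) and (B.9),

$$
\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le\frac1{8n}.
$$

The squared Hellinger distance between the two distributions of the full sample is thus at most $N/(8n)\le1/16$. Their total variation distance is at most $1/4$. For every estimator,

$$
\max_{\sigma=\pm1}\mathrm E_\sigma\big|\hat\rho-\sigma\Delta N_1/N\big|\ge\tfrac34|\Delta|N_1/N\ge|\Delta|/4 .
$$

The triangle inequality gives $\mathsf M_{N,T}\ge|\Delta|/4-n^{-1/2}$. Combining this with (B.8), we obtain

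$$
\mathsf M_{N,T}\ge C^{-1}\big(n^{-1/2}+\mathcal E_T(\Pi)\,T^{-3}q^k\big). \tag{B.10}
$$

*Step 4 (Choice of $\Pi$ and $k$).* Markov's polynomial inequality states that $\max_{[0,1]}|F'|\le2T^2\max_{[0,1]}|F|$ when $F$ has degree at most $T$ (Borwein and Erdélyi, 1995). Every polynomial $F(p)=p-\sum_{l=2}^Tb_lp^l$ has $F'(0)=1$. Hence

$$
\mathcal E_T([0,1])\ge\frac1{2T^2}. \tag{B.11}
$$

The integer $k=\lceil\kappa\rceil$ lies in $[1,T]$ and satisfies (B.9). Inserting it and $\Pi=[0,1]$ in (B.10) completes the proof. ∎

### B.4. Proof of Theorem 5.2

**Part (1).** Write $\tau=\tau(\theta)$ and take $\xi=\xi_\theta/(1+\epsilon/2)$. Then $I(\xi)/\xi<I(\xi_\theta)/\xi_\theta\le s$, so $\gamma<1$. Since $m_j\le2j/\xi$, the sum in Lemma 5.1 is at most $C_\epsilon$. Since $K\ge\xi T-4$,

$$
(K+1)q^K\le CT\exp\Big\{-\frac{T}{2\tau(1+\epsilon/2)}\Big\}\le C_\epsilon\exp\Big\{-\frac T{2\tau(1+\epsilon)}\Big\}\le C_\epsilon n^{-1/2}.
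$$

**Part (2).** The hypothesis says that $s\xi_\theta T\le(1-\epsilon)\frac12\log n$. If $\kappa/T\le\xi_\theta$, then $s\kappa\le(1-\epsilon)\frac12\log n$.

Otherwise $\xi_\theta<1$, and so $I(\xi_\theta)=s\xi_\theta$. Monotonicity of $I(\xi)/\xi^2$ gives

$$
\tfrac12\log n\ge TI(\kappa/T)\ge\frac{s\kappa^2}{\xi_\theta T}.
$$

It follows that $(s\kappa)^2\le(1-\epsilon)(\frac12\log n)^2$.

In both cases,

$$
q^\kappa\ge n^{-\sqrt{1-\epsilon}/2}\ge n^{-1/2+\epsilon/4}.
$$

Since $T\le\tau\log n$, the lower bound in Theorem 5.1 proves the claim. ∎

### B.5. Proof of Theorem 5.3

**Part (1).** With $k=T$ and $\Pi=[0,1]$, the populations of Lemma 5.2 are $T$-equivalent. Lemma 5.2(2) and (B.11) give the lower bound.

For the upper bound, take any two $T$-equivalent populations. Compute $12\sum_{j+k\le T-3}S_{g,jk}-3$ from one group, using $\xi=1$ and the common true slopes. This is a bounded statistic, so it has the same mean in both populations. By (B.3) and (B.4), its mean under each group law $P$ is within $CTq^T$ of $\rho(P)$. The two population averages of $\rho$ therefore differ by at most $CTq^T$.

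**Part (2).** Let $\Pi=[1/2-\delta,1/2+\delta]$. A polynomial of degree at most $T$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^T$ at each real $x$ with $|x|\ge1$ (Chebyshev's inequality; see Borwein and Erdélyi, 1995). After rescaling, this gives $\max_{[0,1]}|F|\le\delta^{-T}\max_\Pi|F|$ for every polynomial $F$ of degree at most $T$. By (B.11),

$$
\mathcal E_T(\Pi)\ge\frac{\delta^T}{2T^2}.
$$

Lemma 5.2 with $k=T$ now gives the bound on the width. When $\mathcal X=\{0,1\}$, regular groups have $P(X=1)=1/2$. All the laws used to prove (B.8) and (B.10) therefore belong to the restricted model. Applying (B.10) with $k=T$ gives the bound on the risk. ∎
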